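\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{hyperref}

\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\F{\mathcal{F}}
\def\one{\mathbf{1}}
\def\Var{\operatorname{Var}}
\def\Unif{\operatorname{Unif}}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{On the power law and limit distribution for the longest increasing subsequence of nonsimple butterfly permutations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonsimple butterfly permutations of length $N=m^n$ are built from cyclic block shifts that label the vertices of an $m$-nary tree. Peca-Medlin and Zhong bounded the expected longest increasing subsequence (LIS) of a uniform such permutation between two different powers of $N$. We prove that, for each $m\ge2$, it equals $cN^{\gamma}(1+O(N^{-\delta}))$ for positive constants $c,\gamma,\delta$. When all $n$ use the same labeled tree, the LIS divided by $N^\gamma$ converges at a polynomial rate, almost surely and in every $L^p$ with $p<\infty$, to a positive nonconstant limit. We also find the order of the logarithm of its upper tail. These results hold for iid labels with any law on $S_m$ that gives the identity a probability strictly between $0$ and $1$. For uniform butterfly permutations, we show that $0.678<\gamma<0.683$ when $m=2$, where the earlier exponents were about $0.585$ and $0.833$, and that $m^\gamma=\frac{3m}4+\frac1{108}+o(1)$ as $m\to\infty$.
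\end{abstract}

\tableofcontents

\section{Introduction}

The row swaps made by Gaussian elimination with partial pivoting on a random matrix define a random permutation. For a scalar butterfly matrix of order $2^n$ with independent uniform angles, this permutation is uniform on a $2$-Sylow subgroup of $S_{2^n}$ \cite{PZ24,GPZ26}. That subgroup is the case $m=2$ of the group $B_n^{(m)}\cong C_m\wr\cdots\wr C_m$ of nonsimple butterfly permutations of length $N=m^n$. This paper concerns the length $L(\sigma_n)$ of the longest increasing subsequence (LIS) of a random element $\sigma_n$ of this group.

For $\sigma_n\sim\Unif(B_n^{(m)})$, Peca-Medlin and Zhong \cite[Theorem 8]{PZ24} proved that $N^{\alpha_m}\le\E L(\sigma_n)\le N^{\beta_m}$, where
\begin{equation}\label{eq:old}
m^{\alpha_m}=\frac{3m^2+r_m}{4m},\qquad
m^{\beta_m}=\frac{m+1}2+\frac1{2m}\sum_{j=1}^{m-1}\sqrt{(m-2j)^2+m},
\end{equation}
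and $r_m\in\{0,1\}$ is the parity of $m$. For $m=2$ they have $\alpha_2\approx0.585$ and a refined upper exponent $\beta_2^*\approx0.833$. Their computations point to a true exponent near $0.682$, and to a standard deviation of the same order as the mean. Both questions were left open, and we know of no later improvement. Their recent paper \cite{PZ27} treats cycles for general iid labels and defers the LIS to separate work.

We recall how the LIS behaves in some other models. For uniform permutations it is concentrated near $2\sqrt N$, with Tracy--Widom fluctuations \cite{BDJ99}. Chatterjee and Diaconis \cite{CD24} proved a law of large numbers for a single wreath product. For samples from Brownian separable permutons, the power-law bounds of \cite{BDG24} were sharpened by Adhikari, Borga, Budzinski, Da Silva and S\'enizergues \cite{ABBDS25} to an exact exponent and an almost sure random limit. The tree in that model is a uniform binary tree, whereas here its shape is fixed.

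Our problem also belongs to the study of recursions on hierarchical graphs. For $m=2$, $L(\sigma_n)$ is distributed as the length of the longest simple path between the terminals of the series-parallel graph of Hambly and Jordan \cite{HJ04}. Ding, He, Liang and Zheng \cite{DHLZ26} established exponential growth rates for distance and resistance in that graph. Khristoforov, Kleptsyn and Triestino \cite{KKT16} constructed stationary random metrics from $(\min,+)$ recursions. The closest result we know is due to Neroli \cite[Theorems 2.5 and 2.7]{Ner26}: the normalized \emph{shortest} path across a critical percolation cluster on a hierarchical lattice converges almost surely and in $L^p$. Those theorems give no rate of convergence.

\subsection{Overview of results}

In Section~\ref{sec:butterfly}, we construct $\sigma_n$ from iid labels with a law $\mu$ on $S_m$. Our only assumption is that the identity has probability strictly between $0$ and $1$. This covers $\Unif(B_n^{(m)})$, every nondegenerate biased binary model, and uniform elements of $G\wr\cdots\wr G$ for any nontrivial subgroup $G$ of $S_m$.

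In Section~\ref{sec:lis}, we prove the main result (Theorem~\ref{thm:main}). There are constants $c>0$ and $\gamma\in(0,1)$, and a positive nonconstant random variable $W$ of mean one, such that for each finite $p$ and some $\delta_p>0$,
\[
\bigl\|N^{-\gamma}L(\sigma_n)-cW\bigr\|_p=O(N^{-\delta_p}).
\]
Thus the mean and the standard deviation are both asymptotic to positive multiples of $N^\gamma$. We also show that the probability of $L(\sigma_n)\ge tN^\gamma$ decays like $\exp(-\Theta(t^{1/(1-\gamma)}))$ throughout $1\le t\le N^{1-\gamma}$ (Theorem~\ref{thm:tail}).

To construct $W$, we find a fixed point in law and then realize it as a function of the labels. This is the endogeny viewpoint of Aldous and Bandyopadhyay \cite{AB05}, and \cite{Ner26} follows the same plan. The main new step is a strict contraction for the nonlinear recursion (Proposition~\ref{prop:contract}), which supplies both convergence and its rate. It draws on classical ideas for linear operators: Birkhoff's contraction of cones \cite{Bir57}, two-norm inequalities as in \cite{LY73}, and the tuned norm of Hairer and Mattingly \cite{HM11}. The role of a Doeblin condition is played by a resampling argument (Lemma~\ref{lem:hit}), in the spirit of local modifications in percolation \cite{BK93}.

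In Section~\ref{sec:uniform}, we return to $\Unif(B_n^{(m)})$ and write $\gamma_m$ for the exponent. We prove (Theorems~\ref{thm:binary} and~\ref{thm:general}) that $\alpha_m<\gamma_m<\beta_m$ for all $m$, and that
\[
0.678<\gamma_2<0.683,\qquad m^{\gamma_m}=\frac{3m}4+\frac1{108}+o(1)\quad(m\to\infty).
\]
In this case we also obtain an explicit value of $\delta_2$, which tends to $\frac12$ as $m\to\infty$ (Theorem~\ref{thm:rate}). No value above $\frac12$ is possible (Proposition~\ref{prop:lower}).

\subsection{Notation and preliminaries}

We write $[m]=\{1,\dots,m\}$, $x_+=\max(x,0)$, and $X\sim Y$ for equality in distribution. The identity of $S_m$ is $1_m$, and $\tau_m$ is the cycle $(1\ 2\ \cdots\ m)$. The letter $p$ is always an integrability exponent, and $L^p_+$ is the set of nonnegative elements of $L^p$. Relations between random variables hold almost surely.

For $\sigma\in S_M$, a set $S\subset[M]$ is \emph{increasing} if $\sigma$ is increasing on it. For weights $x\in[0,\infty)^M$, let
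\[
L(\sigma;x)=\max\Bigl\{\sum_{i\in S}x_i:\ S\text{ is increasing}\Bigr\},
\]
and call a maximizing set \emph{optimal}. Unit weights give $L(\sigma)$. The function $L(\sigma;\cdot)$ is nondecreasing, convex and positively homogeneous.

We use the Efron--Stein inequality \cite[Theorem 3.1]{BLM13}. If $Z\in L^2$ is a function of independent variables and $Z^{(i)}$ is obtained by resampling the $i$th one, then
\[
\Var Z\le\sum_i\E(Z-Z^{(i)})_+^2=\frac12\sum_i\E(Z-Z^{(i)})^2.
\]
We also use weak majorization \cite[4.B.2]{MOA11}. If $x,y\in\mathbb R^k$ are arranged in decreasing order and each partial sum of $x$ is at least that of $y$, then $\sum\phi(x_i)\ge\sum\phi(y_i)$ for every nondecreasing convex $\phi$.

\section{Butterfly permutations with iid labels}\label{sec:butterfly}

Fix $m\ge2$ and a law $\mu$ on $S_m$ with
\begin{equation}\label{eq:assume}
0<\mu(1_m)<1.
\end{equation}
The vertices of the $m$-nary tree are the finite words over $[m]$. Let $\omega=(\pi_v)$ be iid labels with law $\mu$ on these vertices, and let $\F_n$ be generated by the labels at depth less than $n$. Identify $[m]^n$ with $[N]$ in lexicographic order, and define
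\[
\sigma_n(i_1i_2\cdots i_n)=\pi_\varnothing(i_1)\,\pi_{i_1}(i_2)\cdots\pi_{i_1\cdots i_{n-1}}(i_n).
\]
If $\mu=\Unif(\langle\tau_m\rangle)$, then $\sigma_n\sim\Unif(B_n^{(m)})$. We set $X_n=L(\sigma_n)$ and $a_n=\E X_n$, and note that $a_1>1$.

Let $\omega_v$ be the labeled subtree rooted at $v$. For a random variable $R=R(\omega)$, put $R_v=R(\omega_v)$. The variables $R_v$, $v\in[m]^n$, are iid copies of $R$ and are independent of $\F_n$. For $R\ge0$, define
\[
\Phi R=L(\pi_\varnothing;R_1,\dots,R_m).
\]
A set of words is increasing for $\sigma_{n+k}$ exactly when its prefixes of length $n$ are increasing for $\sigma_n$ and, for each such prefix $v$, its suffixes are increasing for $\sigma_k(\omega_v)$. It follows that
\begin{equation}\label{eq:iterate}
\Phi^nR=L\bigl(\sigma_n;(R_v)_{v\in[m]^n}\bigr),\qquad X_n=\Phi^n1.
\end{equation}
This is a pathwise form of the recursion in \cite[Proposition 5]{PZ24}. The law of $\Phi^nR$ depends only on that of $R$. Since our probability space has no atoms, every law on $[0,\infty)$ is the law of some $R$.

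The map $\Phi$ is monotone, positively homogeneous and subadditive, and $\max_iR_i\le\Phi R\le\sum_iR_i$. Subadditivity and Jensen's inequality give, respectively,
\begin{equation}\label{eq:basic}
|\Phi^nR-\Phi^nR'|\le\Phi^n|R-R'|,\qquad \E[\Phi^nR\mid\F_n]\ge X_n\,\E R.
\end{equation}
Until Theorem~\ref{thm:main}, we fix an integer $p\ge2$ with $m^{1/p}<a_1$. Constants may depend on $m$, $\mu$ and $p$.

\begin{lemma}\label{lem:two}
There are $\theta\in(0,1)$ and $K<\infty$ such that $\|\Phi R\|_p\le\theta a_1\|R\|_p+K\|R\|_1$ for all $R\in L^p_+$.
\end{lemma}

\begin{proof}
In the expansion of $\E(\sum_iR_i)^p$, each term other than the $m$ pure powers is at most $\|R\|_{p-1}^p$. Hence
\begin{equation}\label{eq:moment}
\|\Phi R\|_p\le m^{1/p}\|R\|_p+m\|R\|_{p-1}.
\end{equation}
By H\"older's and Young's inequalities, $\|R\|_{p-1}\le\varepsilon\|R\|_p+C_\varepsilon\|R\|_1$ for every $\varepsilon>0$. Choose $\varepsilon$ with $m^{1/p}+m\varepsilon<a_1$.
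\end{proof}

\section{Longest increasing subsequence}\label{sec:lis}

\subsection{The limiting random variable}

We first construct a random variable that the recursion only rescales.

\begin{proposition}\label{prop:exist}
There are $\lambda\in(a_1,m)$ and $W=W(\omega)\in L^p_+$ with $\E W=1$ and $\Phi W=\lambda W$. Moreover, $W$ is almost surely positive and is unbounded.
\end{proposition}

\begin{proof}
Let $H=\max\{1,K/(a_1(1-\theta))\}$, and let $\mathcal K$ be the set of laws on $[0,\infty)$ with mean one and $p$th moment at most $H^p$. This set is convex and weakly compact. If the law of $R$ is in $\mathcal K$, then $\E\Phi R\ge a_1$ by \eqref{eq:basic}. Lemma~\ref{lem:two} then shows that the law of $\Phi R/\E\Phi R$ is in $\mathcal K$. This self-map of $\mathcal K$ is weakly continuous by uniform integrability. The Schauder--Tychonoff theorem gives a fixed law $\nu$. Let $\lambda\ge a_1$ be the corresponding value of $\E\Phi R$.

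On a larger space, take iid variables $\xi_v$ with law $\nu$, independent of $\omega$, and set
\[
Z_n=\lambda^{-n}L\bigl(\sigma_n;(\xi_v)_{v\in[m]^n}\bigr),\qquad U_n=\E[Z_n\mid\F_n].
\]
The variables $\lambda^{-1}L(\pi_v;\xi_{v1},\dots,\xi_{vm})$, $v\in[m]^n$, are iid with law $\nu$ and independent of $\F_n$. Therefore every $Z_n$ has law $\nu$, and $U_n$ is an $L^p$-bounded martingale. Call its limit $W$.

Let $S$ be an optimal set in the definition of $Z_n$. Resampling $\xi_v$ lowers $Z_n$ by at most $\lambda^{-n}\xi_v\one_{v\in S}$. The Efron--Stein inequality, applied given $\F_n$, yields
\[
\E(Z_n-U_n)^2\le\lambda^{-2n}\,\E\sum_{v\in S}\xi_v^2
\le\lambda^{-n}\,\E\Bigl[Z_n\max_{v\in[m]^n}\xi_v\Bigr]
\le H^2\bigl(m^{1/p}/\lambda\bigr)^n\longrightarrow0.
\]
So $Z_n\to W$ in $L^2$, and $W$ has law $\nu$. Now $\lambda Z_{n+1}$ equals $L(\pi_\varnothing;\cdot)$ evaluated at the copies of $Z_n$ built on the $m$ subtrees. Passing to the limit gives $\lambda W=\Phi W$.

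Since $W=0$ exactly when all $W_i=0$, we have $\P(W=0)=\P(W=0)^m$. As $\E W=1$, this forces $W>0$. Hence $\Phi W<\sum_iW_i$ whenever $\pi_\varnothing\ne1_m$, and so $\lambda<m$. If $W$ had a finite essential supremum $s$, the event $\pi_\varnothing=1_m$ would give $\lambda s\ge ms$. Thus $W$ is unbounded.

Finally, $\Phi W$ is at least the sum of the $W_i$ over a fixed LIS of $\pi_\varnothing$, and that sum has mean $a_1$. The inequality is strict with positive probability, because $\pi_\varnothing\neq 1_m$ leaves out an index whose weight can be arbitrarily large. So $\lambda>a_1$.
\end{proof}

Put $\Psi=\Phi/\lambda$, so that $\Psi W=W$. We next show that every orbit of $\Psi$ lies below a multiple of $W$, up to an exponentially small error.

\begin{lemma}\label{lem:dom}
There are $C_0\ge1$ and $\rho\in(0,1)$ such that, for all $R\in L^p_+$ and $n\ge0$,
\[
\bigl\|(\Psi^nR-C_0\|R\|_pW)_+\bigr\|_p\le C_0\rho^n\|R\|_p.
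\]
\end{lemma}

\begin{proof}
Fix $j$ with $\theta^j\le\frac14$. Iterating Lemma~\ref{lem:two}, and using $\|\Psi R\|_1\le m\|R\|_1$, gives a constant $K'$ with $\|\Psi^jR\|_p\le\frac14\|R\|_p+K'\|R\|_1$ on $L^p_+$.

Suppose $\|R\|_p\le1$, and let $R'=(R-tW)_+$. Then $\|R'\|_p\le1$ and
\[
\|R'\|_1\le\P(R>tW)^{1-1/p}\le\bigl(\P(W<t^{-1/2})+t^{-1/2}\bigr)^{1-1/p}.
\]
As $W>0$, we can fix $t$, independent of $R$, for which $K'\|R'\|_1\le\frac14$. Subadditivity gives $\Psi^jR\le tW+\Psi^jR'$, where $\|\Psi^jR'\|_p\le\frac12$. Applying this repeatedly to the remainder, we obtain
\[
\Psi^{j\ell}R\le2tW+R^{(\ell)},\qquad R^{(\ell)}\ge0,\quad\|R^{(\ell)}\|_p\le2^{-\ell}.
\]
For $n=j\ell+i$ with $0\le i<j$, it follows that $\Psi^nR\le2tW+\Psi^iR^{(\ell)}$. The last term has norm at most $m^j2^{-\ell}$.
\end{proof}

In particular, there is a constant $C_1$ such that
\begin{equation}\label{eq:bounded}
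\sup_n\|\Psi^nR\|_p\le C_1\|R\|_p,\qquad\text{and hence}\qquad
\lim_{M\to\infty}\sup_n\E\Psi^n(W\one_{W>M})=0.
\end{equation}
The bound $W\le M+W\one_{W>M}$ gives $1\le M\lambda^{-n}a_n+\E\Psi^n(W\one_{W>M})$. Combining this with \eqref{eq:bounded} and \eqref{eq:basic}, we find $b>0$ such that
\begin{equation}\label{eq:order}
b\le\lambda^{-n}a_n\le1,\qquad\lambda^{-n}X_n\le\E[W\mid\F_n]\qquad(n\ge0).
\end{equation}

\subsection{Contraction toward multiples of $W$}

Changing the weights on an event of positive probability could, in principle, fail to affect an optimal set. The next lemma rules this out uniformly. Fix $w_0>0$ with $\P(W<w_0)\le\frac14$.

\begin{lemma}\label{lem:hit}
For each $\varepsilon>0$, there is $k_0$ with the following property. Let $k\ge k_0$, let $B=B(\omega)$ satisfy $W/2\le B\le W$, and let $G\subset\{W\ge w_0\}$ be an event with $\P(G)\ge\frac14$. Then, with probability at least $1-\varepsilon$, some optimal set for $L(\sigma_k;(B_v)_{v\in[m]^k})$ contains a vertex $v$ with $\omega_v\in G$.
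\end{lemma}

\begin{proof}
Choose $w>0$ with $\P(W<4w)\le\varepsilon/3$. By \eqref{eq:bounded}, choose $M$ such that $\P(\Psi^\ell(W\one_{W>M})>w)\le\varepsilon/3$ for all $\ell$. Since $\lambda<m$, we can then choose $r$ with $(m/\lambda)^rw_0/2>M$. Put $Y=\Psi^rB$, so that $W/2\le Y\le W$.

Let $A$ be the event that all labels at depth less than $r$ are the identity and that $\omega_v\in G$ for every $v\in[m]^r$. On $A$ we have $Y>M$. Also $\P(A)\ge q:=(\mu(1_m)/4)^{m^r}>0$. None of $w,M,r,q$ depends on $B$ or $G$.

Write $k=\ell+r$, and call $u\in[m]^\ell$ \emph{marked} if $\omega_u\in A$. Fix an ordering of the subsets of $[m]^\ell$, and let $S$ be the first optimal set for $L(\sigma_\ell;(Y_u))$. Choosing an optimal set inside each subtree $\omega_u$, $u\in S$, produces an optimal set for $L(\sigma_k;(B_v))$. If $S$ has a marked vertex, this set contains some $v$ with $\omega_v\in G$. So it suffices to bound the probability of the event $E$ that $S$ has no marked vertex.

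Let $T=\#\{u\in S:Y_u\le M\}$. Since $\sum_{u\in S}Y_u=\lambda^\ell\Psi^\ell Y\ge\lambda^\ell W/2$ and $Y\le W$,
\[
MT\ge\lambda^\ell\bigl(W/2-\Psi^\ell(W\one_{W>M})\bigr).
\]
Thus $T\ge w\lambda^\ell/M$ with probability at least $1-2\varepsilon/3$.

Now fix $u$, and let $E_u=E\cap\{u\in S,\ Y_u\le M\}$. Replace $\omega_u$ by an independent copy, which preserves the law of $\omega$. Suppose that $E_u$ held and that the copy lies in $A$. Then $Y_u$ strictly increases, while $\sigma_\ell$ and the other weights are unchanged. The new optimal sets are exactly the old ones that contain $u$, so $S$ is unchanged. Moreover, $u$ is now its only marked vertex. Therefore
\[
q\,\P(E_u)\le\P(u\text{ is the only marked vertex of }S).
\]
The events on the right are disjoint as $u$ varies, and summing gives $\E[T\one_E]\le1/q$. We conclude that $\P(E)\le2\varepsilon/3+M/(qw\lambda^\ell)$, which is at most $\varepsilon$ for large $\ell$.
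\end{proof}

For $Z\in L^p$ and $R\in L^p_+$, define
\[
\|Z\|_*=\inf_{s\ge0}\Bigl\{s+4C_0\bigl\|(|Z|-sW)_+\bigr\|_p\Bigr\},\qquad
d(R)=\inf_{t\ge0}\|R-tW\|_*.
\]
The quantity $\|Z\|_*$ is a norm, is monotone in $|Z|$, and lies between $\|Z\|_p/\|W\|_p$ and $4C_0\|Z\|_p$. Taking $s=C_0\|R\|_p$ and using Lemma~\ref{lem:dom}, we get
\begin{equation}\label{eq:smooth}
\|\Psi^kR\|_*\le2C_0\|R\|_p\qquad\text{whenever }4C_0\rho^k\le1.
\end{equation}

\begin{proposition}\label{prop:contract}
There are $k\ge1$ and $\eta\in(0,1]$ such that $d(\Psi^kR)\le(1-\eta/4)\,d(R)$ for all $R\in L^p_+$.
\end{proposition}

\begin{proof}
Choose $\varepsilon>0$ such that $4C_0\|W\one_E\|_p\le\frac14$ whenever $\P(E)\le2\varepsilon$. Choose $w_1$ with $\P(W>w_1)\le\varepsilon$. Fix $k$ large enough for Lemma~\ref{lem:hit} and \eqref{eq:smooth}, and let $\eta=\min\{1,w_0/(w_1\lambda^k)\}$.

We first claim that, for $0\le s\le t$,
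\begin{equation}\label{eq:interval}
|R-tW|\le sW\quad\Longrightarrow\quad d(\Psi^kR)\le(1-\eta/4)s.
\end{equation}
We may assume $s>0$. By monotonicity, $|\Psi^kR-tW|\le sW$. There are two cases.

If $\P(R\ge tW)\ge\frac12$, apply Lemma~\ref{lem:hit} with $B=W$ and $G=\{R\ge tW,\ W\ge w_0\}$. With probability at least $1-\varepsilon$, the lemma provides an optimal set $S$, and then
\[
\Phi^kR\ge\sum_{v\in S}R_v\ge(t-s)\sum_{v\in S}W_v+sw_0=(t-s)\lambda^kW+sw_0.
\]
So $\Psi^kR\ge(t-s+\eta s)W$ outside an event $E$ with $\P(E)\le2\varepsilon$. In this case put $t'=t+\eta s/2$.

Otherwise, take $B=\max(R,tW)/(t+s)$, which lies between $W/2$ and $W$, and $G=\{R\le tW,\ W\ge w_0\}$. For the set $S$ provided by the lemma,
\[
\Phi^kR\le(t+s)\sum_{v\in S}B_v\le(t+s)\sum_{v\in S}W_v-sw_0\le(t+s)\lambda^kW-sw_0.
\]
So $\Psi^kR\le(t+s-\eta s)W$ outside an event $E$ with $\P(E)\le2\varepsilon$. In this case put $t'=t-\eta s/2$.

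In both cases $t'\ge0$ and
\[
|\Psi^kR-t'W|\le(1-\eta/2)sW+\eta sW\one_E.
\]
Hence $d(\Psi^kR)\le(1-\eta/2)s+\eta s/4$, which is \eqref{eq:interval}.

Now let $R\in L^p_+$ and $s,t\ge0$ be arbitrary. Let $\tilde R$ be the point of $[(t-s)_+W,(t+s)W]$ nearest to $R$. Then $|R-\tilde R|=(|R-tW|-sW)_+$, and $\tilde R$ satisfies the hypothesis of \eqref{eq:interval} with a half-width of at most $s$. By \eqref{eq:basic} and \eqref{eq:smooth},
\[
d(\Psi^kR)\le d(\Psi^k\tilde R)+\bigl\|\Psi^k|R-\tilde R|\bigr\|_*
\le(1-\eta/4)s+2C_0\bigl\|(|R-tW|-sW)_+\bigr\|_p.
\]
Since $1-\eta/4\ge\frac12$, taking the infimum over $s$ and $t$ completes the proof.
\end{proof}

\subsection{Power law and limit theorem}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:assume}. There are constants $\gamma\in(\log_ma_1,1)$ and $c\in(0,1]$, and a positive nonconstant random variable $W$ with mean one and finite moments, such that the following hold.
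\begin{enumerate}
\item[(a)] For each $1\le p<\infty$, there is $\delta_p>0$ such that $\|N^{-\gamma}L(\sigma_n)-cW\|_p=O(N^{-\delta_p})$.
\item[(b)] There is $\delta>0$ such that $N^{-\gamma}L(\sigma_n)=cW+O(N^{-\delta})$ almost surely, and
\[
\E L(\sigma_n)=cN^\gamma\bigl(1+O(N^{-\delta})\bigr),\qquad
\Var L(\sigma_n)=c^2\Var(W)\,N^{2\gamma}\bigl(1+O(N^{-\delta})\bigr).
\]
\item[(c)] The number $\lambda=m^\gamma$ and the law of $W$ form the only solution of
\[
\lambda W\sim L(\pi;W_1,\dots,W_m)
\]
among laws on $[0,\infty)$ with mean one and all moments finite. Here $\pi$ has law $\mu$, the $W_i$ are copies of $W$, and all of them are independent.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\gamma=\log_m\lambda$, and take $R\in L^p_+$. By Proposition~\ref{prop:contract}, there are $t_j\ge0$ with $\|\Psi^{kj}R-t_jW\|_p\le C(1-\eta/4)^j\|R\|_p$. Since $\Psi$ fixes $t_jW$, \eqref{eq:basic} and \eqref{eq:bounded} give
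\[
\|\Psi^nR-t_jW\|_p\le C_1C(1-\eta/4)^j\|R\|_p\qquad(n\ge kj).
\]
Comparing two values of $j$ shows that $t_j$ converges at the same rate to a limit $c(R)$. Thus, for some $C',\delta_p>0$ that do not depend on $R$,
\begin{equation}\label{eq:gap}
\|\Psi^nR-c(R)W\|_p\le C'N^{-\delta_p}\|R\|_p.
\end{equation}
Take $R=1$ and $c=c(1)$. Then $b\le c\le1$ by \eqref{eq:order}. The resulting convergence of $\lambda^{-n}X_n$ determines $\lambda$, $c$ and $W$, so they do not depend on $p$. As $p$ can be arbitrarily large, this proves (a) and shows that all moments of $W$ are finite. Part (b) follows from the case $p=2$, using Chebyshev's inequality and the Borel--Cantelli lemma for the almost sure statement.

For (c), suppose $R\ge0$ has mean one and finite moments, and $\Phi R\sim\lambda'R$. Then $\Psi^nR\sim(\lambda'/\lambda)^nR$. By \eqref{eq:basic} and \eqref{eq:order}, $c(R)\ge b>0$. Taking means in \eqref{eq:gap} forces $\lambda'=\lambda$ and $c(R)=1$, and then $R\sim W$.
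\end{proof}

The error in (a) cannot decay faster than a power of $N$.

\begin{proposition}\label{prop:lower}
Assume \eqref{eq:assume}. There is $c'>0$ such that $\|W-Z\|_2\ge c'N^{-1/2}$ for every $n$ and every $\F_n$-measurable $Z$.
\end{proposition}

\begin{proof}
For $v\in[m]^n$, let $f_v(x)$ be the mean of $\lambda^{-n}L(\sigma_n;(W_u))$ when the weight at $v$ is replaced by $x$. Then $\E[W\mid W_v]=f_v(W_v)$. The variables $f_v(W_v)-1$ are orthogonal to each other and to $Z$. Bessel's inequality gives $\|W-Z\|_2^2\ge\sum_v\Var f_v(W)$.

Choose $M$ with $\sup_n\E\Psi^n(W\one_{W>M})\le\frac12$. Let $S$ be optimal for the weights $W_u$, and put $q_v=\P(v\in S,\ W_v\le M)$. As in Lemma~\ref{lem:hit}, $M\sum_vq_v\ge\lambda^n/2$. On the event defining $q_v$, the set $S$ stays optimal when the weight at $v$ is raised to any $x\ge M$. So $f_v$ is nondecreasing and has slope at least $\lambda^{-n}q_v$ on $[M,\infty)$. Consequently
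\[
\sum_v\Var f_v(W)\ge\lambda^{-2n}\Var(\max(W,M))\sum_vq_v^2\ge\frac{\Var(\max(W,M))}{4M^2N},
\]
by Cauchy--Schwarz. The last variance is positive because $W$ is unbounded.
\end{proof}

\subsection{Upper tail}

The exponent $\gamma$ also governs the probability of an unusually long increasing subsequence, all the way to the maximal length $N$.

\begin{theorem}\label{thm:tail}
Assume \eqref{eq:assume}. There is $C<\infty$ such that, for all $n$ and all $1\le t\le N^{1-\gamma}$,
\[
\exp\bigl(-Ct^{1/(1-\gamma)}\bigr)\le\P\bigl(L(\sigma_n)\ge tN^\gamma\bigr)\le2\exp\bigl(-t^{1/(1-\gamma)}/C\bigr).
\]
\end{theorem}

\begin{proof}
We begin with a moment induction like the one used for cycles in \cite{PZ24}. Let $u_k=\E W^k/k!$. From $\lambda W\le\sum_iW_i$, we get
\[
(\lambda^k-m)u_k\le\sum_{\substack{k_1+\dots+k_m=k\\ 0\le k_i<k}}u_{k_1}\cdots u_{k_m}\qquad(k\ge1).
\]
The sum has at most $(k+1)^m$ terms, which is less than $\lambda^k-m$ for all large $k$. By induction, $u_k\le A^k$ for all $k$ and some $A\ge1$. Hence $\E e^{W/(2A)}\le2$. By \eqref{eq:order} and Jensen's inequality, the same bound holds with $\lambda^{-j}X_j$ in place of $W$.

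For $k\le n$, $X_n$ is at most a sum of $m^k$ independent copies of $X_{n-k}$. Markov's inequality therefore gives
\[
\P\bigl(X_n\ge4A(m/\lambda)^k\lambda^n\bigr)\le(2e^{-2})^{m^k}\le e^{-m^k}.
\]
If $t\ge4A$, take the largest $k$ with $4A(m/\lambda)^k\le t$. Since $m/\lambda=m^{1-\gamma}$, we have $k\le n$ and $m^{k+1}>(t/4A)^{1/(1-\gamma)}$. This proves the upper bound, which is trivial for $t<4A$ once $C$ is large.

For the lower bound, \eqref{eq:order} and the Paley--Zygmund inequality give $q_0\in(0,1)$ with $\P(X_j\ge b\lambda^j/2)\ge q_0$ for all $j$. Let $k$ be minimal with $\frac b2(m/\lambda)^k\ge t$, so that $m^k=O(t^{1/(1-\gamma)})$. If $k\le n$, require identity labels at all depths less than $k$, and $(X_{n-k})_v\ge b\lambda^{n-k}/2$ for all $v\in[m]^k$. If $k>n$, require $\sigma_n$ to be the identity. Either event implies $X_n\ge t\lambda^n$ and has probability at least $(\mu(1_m)q_0)^{m^k}$.
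\end{proof}

\section{Uniform nonsimple butterfly permutations}\label{sec:uniform}

From now on, $\sigma_n\sim\Unif(B_n^{(m)})$. We write $\lambda_m$, $\gamma_m$ and $c_m$ for the constants of Theorem~\ref{thm:main}, and $V_m=\Var W$. A cyclic shift consists of two increasing runs, the first lying above the second. Thus
\begin{equation}\label{eq:cyclic}
\Phi R=\max\Bigl(\sum_{i\le J}R_i,\ \sum_{i>J}R_i\Bigr),
\end{equation}
where $J\sim\Unif([m])$ is determined by $\pi_\varnothing$. In particular, $\lambda_m>a_1=m^{\alpha_m}\ge3m/4$.

\subsection{$m=2$}

For the lower bound, we exhibit a law that grows by a factor greater than $8/5$ in one step. For the upper bound, we apply Cauchy--Schwarz to the quantile function, as in classical bounds for expected maxima \cite{HD54}.

\begin{theorem}\label{thm:binary}
We have $1.6<\lambda_2<1.6054$ and $V_2<\frac14$. In particular, $0.678<\gamma_2<0.683$.
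\end{theorem}

\begin{proof}
Let $Y$ be uniform on the ten values
\[
(y_1,\dots,y_{10})=(171,141,122,108,103,89,81,72,62,48).
\]
Then $\Phi Y$ is uniform on the list of $200$ numbers $y_i+y_j$ and $\max(y_i,y_j)$, $1\le i,j\le10$. Let $s_k$ be the sum of the $20k$ largest entries of this list. Table~\ref{tab:cert} shows that $s_k>32\sum_{i\le k}y_i$ for every $k$. So there is $\kappa>8/5$ with $s_k/20\ge\kappa\sum_{i\le k}y_i$ for every $k$.

\begin{table}[ht]
\centering\small
\begin{tabular}{c|cccccccccc}
$k$&1&2&3&4&5&6&7&8&9&10\\ \hline
$s_k$&5476&9988&13902&17368&20675&23542&26128&28400&30398&31915\\
$32\sum_{i\le k}y_i$&5472&9984&13888&17344&20640&23488&26080&28384&30368&31904
\end{tabular}
\caption{Exact partial sums for the lower bound on $\lambda_2$.}\label{tab:cert}
\end{table}

Apply Jensen's inequality to each consecutive group of $20$ entries of the sorted list, and then weak majorization. This gives $\E\phi(\Phi Y)\ge\E\phi(\kappa Y)$ for every nondecreasing convex $\phi$. Replacing the weights in \eqref{eq:iterate} one at a time, we obtain $\E\Phi^{n+1}Y\ge\kappa\,\E\Phi^nY$. Hence $\kappa^n\E Y\le171a_n\le171\lambda_2^n$ for all $n$, and $\lambda_2\ge\kappa>1.6$.

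For the upper bound, write $\lambda=\lambda_2$ and let $Q$ be the quantile function of $W$. The maximum of two independent copies of $W$ is distributed as $Q(U)$, where $U$ has density $2u$ on $[0,1]$. The first two moments of $\lambda W=\Phi W$ therefore give
\[
\lambda=1+\int_0^1uQ(u)\,du,\qquad\int_0^1(\lambda^2-1-u)Q(u)^2\,du=1.
\]
Set $h=\lambda-\frac32$, $D=\lambda^2-\frac32=\frac34+3h+h^2$, and $w(u)=D+\frac12-u$, which is positive on $[0,1]$. Let $\langle f,g\rangle=\int_0^1fgw\,du$, and put $\xi=Q-1$. Since $\int\xi=0$ and $\langle1,1\rangle=D$, the two identities become
\[
\langle\xi,1\rangle=-h,\qquad\langle\xi,\xi\rangle=1+2h-D=\tfrac14-h-h^2.
\]
Let $I=\int_0^1du/w=\ln\frac{D+1/2}{D-1/2}$. The function $g=1-1/(Iw)$ satisfies $\langle\xi,g\rangle=-h$ and $\langle g,g\rangle=D-1/I$. By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
h^2\le\bigl(\tfrac14-h-h^2\bigr)\bigl(D-1/I\bigr).
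\end{equation}
The second factor is nonincreasing in $D$, because its derivative is $1-I^{-2}\int_0^1w^{-2}\,du\le0$. Both factors are nonnegative. So it suffices to check that \eqref{eq:cs} fails at $h=0.1054$. There $D=1.07730916$ and $I<1.0051$, so $D-1/I<0.0824$. The right side of \eqref{eq:cs} is then less than $0.1335\cdot0.0824<0.0111<h^2$. Hence $\lambda<1.6054$.

Finally, $w\ge\lambda^2-2>0.56$ and $\langle\xi,\xi\rangle<0.14$, so $V_2=\int\xi^2<\frac14$.
\end{proof}

\begin{remark}
By Theorem~\ref{thm:main}, the ratios $a_{n+1}/a_n$ and $\E X_n^2/a_n^2$ converge geometrically to $\lambda_2$ and $1+V_2$. The values tabulated in \cite[Section 3.2.2]{PZ24} then suggest $\lambda_2\approx1.60428$, $\gamma_2\approx0.6819$ and $V_2\approx0.138$. These decimals are numerical estimates and are not used in our proofs.
\end{remark}

\subsection{General $m$}

Suppose $R,R'\in L^2_+$ have the same mean. In \eqref{eq:cyclic}, the difference of the two maxima is bounded by the larger of the differences on the two runs. Each of those is a sum of independent centered terms. Adding their second moments gives
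\begin{equation}\label{eq:l2}
\|\Phi R-\Phi R'\|_2\le\sqrt m\,\|R-R'\|_2.
\end{equation}

\begin{theorem}\label{thm:general}
For every $m\ge2$, we have $\alpha_m<\gamma_m<\beta_m$ and $V_m\le m/(9m-16)$. As $m\to\infty$,
\[
V_m\to\frac1{27},\qquad\lambda_m=\frac{3m}4+\frac1{108}+o(1),\qquad
\gamma_m-\alpha_m=\frac{1+o(1)}{81\,m\ln m}.
\]
\end{theorem}

\begin{proof}
Efron--Stein gives $\Var(\Phi W\mid J)\le mV_m$. Also $\E[\Phi W\mid J]$ lies in $[m/2,m]$, so its variance is at most $m^2/16$. Thus $(\lambda_m^2-m)V_m\le m^2/16$, and $\lambda_m\ge3m/4$ gives the bound on $V_m$. Together with Theorem~\ref{thm:binary}, this shows that $V_m<1$ for all $m$.

Let $Z_j=\sum_{i\le j}(W_i-1)-\sum_{i>j}(W_i-1)$, which is centered with variance $mV_m$. From \eqref{eq:cyclic},
\begin{equation}\label{eq:lam}
\lambda_m=\frac m2+\frac1{2m}\sum_{j=1}^m\E|2j-m+Z_j|,\qquad
a_1=\frac m2+\frac1{2m}\sum_{j=1}^m|2j-m|.
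\end{equation}
In the first sum, the term $j=m$ equals $m$, and each other term is at most $\sqrt{(m-2j)^2+mV_m}$. Comparing with \eqref{eq:old} gives $\gamma_m<\beta_m$. The inequality $\gamma_m>\alpha_m$ is part of Theorem~\ref{thm:main}.

We turn to the asymptotics. By \eqref{eq:l2} with $R=W$ and $R'=1$,
\[
\|\lambda_mW-\max(J,m-J)\|_2\le\sqrt m.
\]
Hence $\lambda_m/m\to\frac34$, and $V_m$ converges to the variance of $\frac43U$ with $U\sim\Unif([\frac12,1])$. This variance is $\frac1{27}$. Next, \eqref{eq:moment} holds for every integer $p\ge2$ and gives $\|W\|_p\le0.95\|W\|_p+\frac43\|W\|_{p-1}$. Therefore $\|W\|_4$, and with it $\|Z_j/\sqrt m\|_4$, is bounded uniformly in $m$ and $j$.

Put $x_j=(2j-m)/\sqrt m$ for $0\le j\le m$. Define a step function by
\[
g_m(x)=\E\bigl|x_j+Z_j/\sqrt m\bigr|-|x_j|\qquad\text{for }x\in(x_{j-1},x_j],\quad1\le j\le m,
\]
and $g_m=0$ elsewhere. By \eqref{eq:lam}, $\int g_m=4(\lambda_m-a_1)$. For any centered $Z$,
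\[
0\le\E|x+Z|-|x|\le2\,\E(|Z|-|x|)_+\le2\min\bigl(\E|Z|,\ \E Z^4/|x|^3\bigr).
\]
So $g_m(x)\le C(1+|x|)^{-3}$ with $C$ independent of $m$. Lyapunov's central limit theorem and uniform integrability give $g_m(x)\to\E|x+Z|-|x|$, where now $Z$ is centered normal with variance $\frac1{27}$. By dominated convergence,
\[
4(\lambda_m-a_1)\longrightarrow\int_{\mathbb R}\bigl(\E|x+Z|-|x|\bigr)\,dx
=2\int_0^\infty\E(|Z|-x)_+\,dx=\E Z^2=\frac1{27}.
\]
Since $a_1=3m/4+O(1/m)$, the remaining claims follow.
\end{proof}

\subsection{Explicit error terms}

The exponents $\delta_p$ in Theorem~\ref{thm:main} are not explicit. For uniform labels, \eqref{eq:l2} gives a second and shorter route to the case $p=2$. Define
\[
\zeta_m=\tfrac12+\tfrac12\log_m(1+V_m).
\]
We have $\zeta_m<\gamma_m$ for every $m$. Indeed, $2(1+V_2)<2.5<\lambda_2^2$, while for $m\ge3$ we have $m(1+V_m)\le14m/11<9m^2/16\le\lambda_m^2$.

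\begin{theorem}\label{thm:rate}
Let $\sigma_n\sim\Unif(B_n^{(m)})$. Then $\E L(\sigma_n)=c_mN^{\gamma_m}+O(N^{\zeta_m})$. Moreover, there is $c'_m>0$ such that, for all $n$,
\[
c'_mN^{\gamma_m-1/2}\le\bigl\|L(\sigma_n)-W\,\E L(\sigma_n)\bigr\|_2\le\sqrt{V_m}\,N^{\zeta_m}.
\]
Thus one may take $\delta_2=\gamma_m-\zeta_m$ in Theorem~\ref{thm:main}, and this value tends to $\frac12$ as $m\to\infty$.
\end{theorem}

\begin{proof}
Let $e_n=\|X_n-a_nW\|_2$, so that $e_0=\sqrt{V_m}$. Put $\Delta=\Phi X_n-\Phi(a_nW)=X_{n+1}-\lambda_ma_nW$. By \eqref{eq:l2}, $\|\Delta\|_2\le\sqrt m\,e_n$. Since $\E\Delta=a_{n+1}-\lambda_ma_n$, we have
\[
X_{n+1}-a_{n+1}W=(\Delta-\E\Delta)-(W-1)\,\E\Delta.
\]
The triangle and Cauchy--Schwarz inequalities give
\[
e_{n+1}\le\sqrt{\Var\Delta}+\sqrt{V_m}\,|\E\Delta|\le\sqrt{1+V_m}\,\|\Delta\|_2\le m^{\zeta_m}e_n,
\]
which proves the upper bound. It also follows that $|a_{n+1}-\lambda_ma_n|\le\sqrt{mV_m}\,N^{\zeta_m}$. Dividing by $\lambda_m^{n+1}$ and summing the geometric tail gives the estimate for the mean.

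The lower bound is Proposition~\ref{prop:lower} with $Z=X_n/a_n$, combined with \eqref{eq:order}. Finally, $\gamma_m\to1$ and $\zeta_m\to\frac12$ by Theorem~\ref{thm:general}.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main}(c) characterizes $\gamma_m$, but we do not have a closed form for it. For fixed $m$, the exact order and the limit law of $L(\sigma_n)-W\,\E L(\sigma_n)$ also remain open.
\end{remark}

\end{document}
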